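# EQUIVALENCE TO A FIXED LANGUAGE: A DICHOTOMY FOR GRAMMARS OF TWO-SIDED DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L$ be generated by a linear grammar such that, in every rule $X\to uYv$, the words $u,v$ are nonempty and $Y$ generates the derivative of the language of $X$ by the context $(u,v)$. We prove that it is decidable whether an arbitrary context-free grammar generates $L$ if and only if $L$ avoids one explicit pattern and its mirror image. The same condition is necessary and sufficient for fragments of computable length to distinguish $L$ from the other languages generated by context-free grammars of a given size. This extends Hopcroft's theorem on regular languages to a class containing all even linear languages, for which the condition is also shown to be decidable. A second pattern determines when two-sided contexts that suffice to infer $L$ suffice to infer all its context-free sublanguages.

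**Key words.** Grammatical inference, fragment, derivative, $C$-finite language, equivalence problem, bounded language.

**MS Classification.** 68 Q 45, 68 Q 32.

## 1. INTRODUCTION

Drášil [5], following an idea of M. Novotný, infers a linear grammar from a fragment of a language, that is, from its words up to a given length. The nonterminals are derivatives by contexts built from a finite set $C$. His grammars stabilize exactly when the language is $C$-finite and $C$ is complete. Behind any such method lies the question of how long a fragment a grammar must reproduce before it is certainly correct. Let $d_L(n)$ be the least $i$ such that every context-free grammar of size at most $n$ agreeing with $L$ up to length $i$ generates $L$. For a context-free $L$, this function has a recursive bound if and only if the problem "$L(G)=L$" is decidable.

The problem is decidable for bounded $L$ [7]. Hopcroft [9] proved that for regular $L$ it is decidable only in this case, and that it is nevertheless decidable for some unbounded nonregular $L$. Hunt and Rosenkrantz [11] proved it undecidable whenever $L$ has an unbounded regular subset. Special decidable cases follow from work on parenthesis languages [13] and palindromes [10]. Chen, Ma and Li [3] showed that the class of all linear grammars has no recursive bound on the length of fragments. We know of no characterization of the decidable cases even among even linear languages.

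We give a characterization for languages generated by grammars of two-sided derivatives (Definition 2.1). They include the regular languages, the even linear languages [1], the linear languages of a fixed positive ratio [2], and all languages inferred in [5] with two-sided contexts. In this class the only obstruction, up to mirror image, is a copy of
$$\{a^n\#z;\ z\in\{b,c\}^*,\ |z|\le n\}.$$
In its absence even inclusion between context-free sublanguages of $L$ is decidable (Theorem 5.3). These grammars may be ambiguous and nonlinear. The criterion fails if one-sided contexts are admitted (Example 5.5(f)), and we leave that case open.

The main new step is Theorem 3.3. It forces any grammar of a sublanguage to keep within a bounded distance of the contexts of $L$ until only a bounded language remains to be generated. Exploiting such a bounded delay is a classical idea (cf. [6], [13]). The undecidability proof starts from a theorem of Ibarra [12] and Lisovik [14].

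## 2. PRELIMINARY DEFINITIONS AND NOTATION

We fix an alphabet $V$. The empty word is $\lambda$, the infinite word $ppp\ldots$ is $p^\omega$, and $\mathbb N=\{0,1,\ldots\}$. A *context* is a pair of words $w=(u,v)$, and $w(t)=utv$. It is *two-sided* if $u\ne\lambda\ne v$. Contexts form a monoid under $(u_1,v_1)\circ(u_2,v_2)=(u_1u_2,v_2v_1)$, and $[C]$ is the submonoid generated by $C$. The *derivative* of a language $Q$ by $w$ is $Q_w=\{t;\ w(t)\in Q\}$. Thus $(Q_w)_{w'}=Q_{w\circ w'}$.

Let $C$ be a finite set of contexts different from $(\lambda,\lambda)$. A language $L$ is *$C$-finite* if there are only finitely many sets $L_w$ with $w\in[C]$. The set $C$ is *complete* for $L$ if, for some $m$, every word longer than $m$ in any of these sets has the form $c(r)$ with $c\in C$. By [5, Theorem 4.10], the two conditions together characterize the stabilization of the grammars constructed there. When both hold, we say that $L$ is *inferable with $C$*. The even linear languages are exactly the $(V\times V)$-finite ones [1].

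The size of a grammar is the total length of its rules, and $L(X)$ is the language generated by the nonterminal $X$. A language is *bounded* if it is contained in some $x_1^*\cdots x_m^*$. Finite unions, concatenations and sets of factors of bounded languages are bounded. Besides standard closure properties we use the following facts.

**(A)** [7] A reduced context-free grammar generates an unbounded language if and only if there are derivations $Z\to^*u_1Zv_1$ and $Z\to^*u_2Zv_2$, with terminal words $u_i,v_i$, such that $u_1u_2\ne u_2u_1$ or $v_1v_2\ne v_2v_1$. Boundedness is decidable, and bounding words $x_1,\ldots,x_m$ can be computed. If $L(G_1)$ is bounded, then $L(G_1)\subseteq L(G_2)$ is decidable.

**(B)** [8], [16] For context-free $R$ and words $p,r,q$, the set $\{(i,j);\ p^irq^j\in R\}$ is definable in Presburger arithmetic. Every definable subset of $\mathbb N$ is ultimately periodic.

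**2.1. Definition** A linear grammar is a *grammar of two-sided derivatives* if, for every rule $X\to uYv$, the context $(u,v)$ is two-sided and $L(Y)=L(X)_{(u,v)}$. Its language is called a *TD-language*.

The mirror image of a TD-language is a TD-language.

**2.2. Lemma** *If $L$ is inferable with a set $C$ of two-sided contexts, then $L$ is a TD-language.*

Proof. Take the sets $Q=L_w$, $w\in[C]$, as nonterminals. Use the rules $Q\to uQ_{(u,v)}v$ for $(u,v)\in C$, and $Q\to t$ for $t\in Q$ with $|t|\le m$. The nonterminal $Q$ generates only words of $Q$. By completeness and induction on length, it generates all of them. □

**2.3. Lemma** *For any TD-language $L$ there are an integer $k\geq1$, a finite set $\mathcal Q\ni L$ of derivatives of $L$, and sets $C_Q$ $(Q\in\mathcal Q)$ of two-sided contexts with components of length at most $k$, such that:*

(i) *$Q_w\in\mathcal Q$ for all $w\in C_Q$;*

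(ii) *for all $a,b\in V^k$ there is $(u,v)\in C_Q$ with $u$ a prefix of $a$ and $v$ a suffix of $b$.*

*In the situation of 2.2 we can have $C\subseteq C_Q$ for all $Q=L_w$, $w\in[C]$.*

Proof. Take the languages $Q$ of the reachable nonterminals and the contexts in their rules. Let $k$ exceed the lengths of all right-hand sides. If a pair $(a,b)$ violates (ii), then $Q_{(a,b)}=\emptyset$. In that case add $(a,b)$ to $C_Q$ and $\emptyset$ to $\mathcal Q$, treating $\emptyset$, if it is new, as a nonterminal without rules. □

From now on $L$ is a TD-language, and $k,\mathcal Q,C_Q$ are fixed as in 2.3.

## 3. LOOSE LANGUAGES, ANCHORED SETS

Consider the following property of a language $L$: there are words $\alpha,\beta,\gamma,t,x,y$ with $t\ne\lambda$, $x\ne y$, $|x|=|y|$, such that
$$\alpha t^n\beta z\gamma\in L\quad\text{for all } n\ge m\ge0 \text{ and } z\in\{x,y\}^m. \tag{1}$$
A language is *loose* if it or its mirror image has this property. In particular, $L$ is loose if it contains a set $\alpha\{x,y\}^*\gamma$ with such $x,y$: take $t=x$ and $\beta=\lambda$.

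A set $Y$ of words is *anchored* in $L$ if, for every word $c$, both sets
$$\{b;\ bYc\subseteq L\},\qquad \{b;\ cYb\subseteq L\}$$
are finite. If $Y$ is anchored, then so is every set containing some $uYv$.

The first lemma replaces arbitrary long words $b$ by powers of one word.

**3.1. Lemma** *Let $(p,q)$ be two-sided and $pYq\subseteq Y$. Suppose that, for some $c$, there are infinitely many $b$ with $bYc\subseteq L$. Then there is a derivative $R$ of $L$ such that $p^jY\subseteq R$ for infinitely many $j$.*

Proof. Take such a word $b$. Applying 2.3 repeatedly, we obtain contexts $w_0=(\lambda,\lambda),w_1,w_2,\ldots$ with $L_{w_i}\in\mathcal Q$. Their left components are prefixes of $bp^\omega$, and their right components are suffixes of the left-infinite word $\ldots qqc$. Each step lengthens each component by at least $1$ and at most $k$.

Let $w=w_i$ be the first of them whose left component has length at least $|b|$. Then $i\ge|b|/k$, so the right component has length at least $|b|/k$. For long $b$ we therefore have
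$$w=(bp_0,\ q_0q^mc),\qquad p^k=p_0p_1,\qquad q=q_1q_0,$$
where $m\ge k$ and $m$ tends to infinity with $|b|$. From $bp^{m+1}Yq^{m+1}c\subseteq L$ we obtain
$$p^{m+1-k}\,Y\subseteq (L_w)_{(p_1,q_1)}.$$
The right-hand side takes only finitely many values, so one of them occurs for infinitely many $m$. □

**3.2. Lemma** *Let $R$ be a derivative of $L$, let $p\ne\lambda$, and let $Y$ be unbounded. Suppose that for each $z\in Y$ there are infinitely many $j$ with $p^jz\in R$. Then there are a derivative $P$ of $L$ and words $\beta,t,x,y$ with $t\ne\lambda$, $x\ne y$, $|x|=|y|$, such that*
$$P_{(t,x)}=P_{(t,y)}=P,\qquad t^*\beta\subseteq P. \tag{2}$$
*In particular, $L$ satisfies (1).*

Proof. Let $R=L_{(\alpha,\gamma)}$ and $M=\max\{|\alpha|,|\gamma|,k+|p|\}$. We build a finite automaton reading words from right to left. Its states are the triples $(Q,u,v)$ with $Q\in\mathcal Q$ and $|u|,|v|\le M$. Such a triple *represents* the language $Q_{(u,v)}$. The initial state is $(L,\alpha,\gamma)$. The move from $(Q,u,v)$ on a symbol $a$, and its exponent $e$, are defined as follows.

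(a) If $|v|<M$, go to $(Q,u,av)$ and put $e=0$.

(b) If $|v|=M$, let $e\ge0$ be least with $|up^e|\ge k$. By 2.3, choose $(u_0,v_0)\in C_Q$ with $up^e=u_0u'$ and $av=v'v_0$. Go to $(Q_{(u_0,v_0)},u',v')$. Here $|u'|,|v'|\le M$.

In both cases the represented language is replaced by its derivative by $(p^e,a)$. Hence reading $z$ replaces it by its derivative by $(p^e,z)$, where $e$ is the sum of the exponents used. On a nonempty cycle this sum is positive. Indeed, the cycle must contain a move (b), and the symbols this move removes from the second component must be replaced.

Call a state final if its language contains infinitely many powers of $p$. Every word of $Y$ is accepted, so the accepted language is unbounded. By (A), some state on an accepting path has two cycles reading noncommuting words $x_0,y_0$. This state represents a derivative $P$ of $L$, and
$$P_{(p^e,x_0)}=P_{(p^f,y_0)}=P$$
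for some $e,f>0$. If $\beta_0$ leads from it to a final state, then $p^j\beta_0\in P$ for infinitely many $j$. By (B), this holds for all $j$ in some progression $j_0+d\mathbb N$ with $d>0$. Now (2) holds with
$$t=p^{d(e+f)},\quad x=(x_0y_0)^d,\quad y=(y_0x_0)^d,\quad \beta=p^{j_0}\beta_0.$$

Finally, for $n\ge m$ and $z\in\{x,y\}^m$ we have $t^{n-m}\beta\in P=P_{(t^m,z)}$. Thus $t^n\beta z\in P$, which gives (1). □

**3.3. Theorem** *A TD-language $L$ is not loose if and only if every unbounded context-free language is anchored in $L$.*

Proof. Suppose that (1) holds. The language $Y=\{t^m\beta z;\ m\ge0,\ z\in\{x,y\}^m\}$ is linear, and it is unbounded by (A). Since $\alpha t^jY\gamma\subseteq L$ for all $j$, it is not anchored. The mirror case is symmetric.

Conversely, suppose that $L$ is not loose. In a reduced grammar of an unbounded language choose $Z,u_i,v_i$ as in (A). It suffices to prove that $Y=L(Z)$ is anchored. This set is unbounded, and $pYq\subseteq Y$ for $(p,q)=(u_1u_2,v_2v_1)$.

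If $q=\lambda$, then $u_1u_2\neq u_2u_1$ and $Y$ contains $\{u_1u_2,u_2u_1\}^*r$ for some $r$. As $L$ is not loose, it contains no set $bYc$ at all. The case $p=\lambda$ is symmetric.

Otherwise $(p,q)$ is two-sided. If $Y$ were not anchored, then 3.1 and 3.2, applied to $L$ or to its mirror image, would show that $L$ is loose. □

## 4. DERIVATIVES OF CONTEXT-FREE SUBLANGUAGES

Let $K$ be context-free. Take a reduced grammar in Chomsky normal form for $K-\{\lambda\}$, with starting symbol $S$. Suppose that some of its nonterminals are declared *wide*, subject to two conditions: they generate infinite languages, and $X$ is wide whenever some rule for $X$ has a wide nonterminal on the right. Two choices of wide nonterminals will be used below.

An *item* is a triple $(X,u,v)$ with $X$ wide. In formulas it stands for the language $uL(X)v$. If $S$ is wide, put $\mathcal S_0=\{(S,\lambda,\lambda)\}$ and $B_0=K\cap\{\lambda\}$. Otherwise, and also if $K\subseteq\{\lambda\}$, put $\mathcal S_0=\emptyset$ and $B_0=K$. We describe a procedure, which need not halt.

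**Step 1.** Check that, in each rule $X\to YZ$ with one of $Y,Z$ wide, the other generates a finite language. If this fails, do not halt. Otherwise substitute these finite languages. For each wide $X$ this gives a finite decomposition
$$L(X)=B_X\cup\bigcup u'L(Y)v',$$
where every $Y$ is wide and $u'v'\ne\lambda$. Here $B_X$ is generated by the right-hand sides for $X$ that contain no wide nonterminal. To *expand* $(X,u,v)$ means to replace it by the items $(Y,uu',v'v)$ and to record the language $uB_Xv$ as a *core*. The language $B_0$ is also a core.

**Step 2.** Starting with the pairs $(L,I)$, $I\in\mathcal S_0$, process each pair $(Q,I)$ once, as follows. Beginning with $I$, expand items with $\min\{|u|,|v|\}<k$ until none is left. For $w=(a,b)\in C_Q$, let $I\cdot w$ be the set of items $(X,u,v)$ such that $(X,au,vb)$ is one of the resulting items. Add the pairs $(Q_w,I')$ for $I'\in I\cdot w$. Halt when all pairs have been processed.

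A *route* is a sequence $w_1,\ldots,w_n$ with $w_i\in C_{Q_{i-1}}$, where $Q_0=L$ and $Q_i=(Q_{i-1})_{w_i}$. For a route put $\mathcal S_i=\bigcup_{I\in\mathcal S_{i-1}}I\cdot w_i$. Write $|\mathcal S_i|$ for the union of the languages of the items in $\mathcal S_i$.

**4.1. Lemma** (i) *If $K\subseteq L$ and $L(X)$ is anchored in $L$ for every wide $X$, then the procedure halts.*

(ii) *If the procedure halts, then for every route with composition $w=w_1\circ\cdots\circ w_n$,*
$$K_w=|\mathcal S_n|\cup D, \tag{3}$$
*where $D$ is a union of derivatives of cores.*

Proof. (i) Let $X\to YZ$ be a rule with $Y$ wide, and let $S\to^*uXv$. Then $uL(Y)zv\subseteq L$ for all $z\in L(Z)$, so $L(Z)$ is finite. The case of wide $Z$ is symmetric. Thus Step 1 succeeds.

Let $\ell$ bound the lengths of the words $u',v'$ in Step 1. By induction, every item $(X,u,v)$ met while processing a pair $(Q,I)$ satisfies
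$$uL(X)v\subseteq Q,\qquad \min\{|u|,|v|\}<k+\ell.$$
Since $Q$ is a derivative of $L$ and $L(X)$ is anchored, each value of the shorter of $u,v$ permits only finitely many values of the other. Hence only finitely many items and pairs occur. Expansion increases $|uv|$, so the processing of each pair ends.

(ii) Expansion preserves the union of the current items and the recorded cores. Let $|u|,|v|\ge k$ and $(a,b)\in C_Q$. The derivative of $uL(X)v$ by $(a,b)$ is obtained by deleting the prefix $a$ of $u$ and the suffix $b$ of $v$, and it is empty if this is impossible. Now use induction on $n$. □

**4.2. Theorem** *Let $L$ be a TD-language that is not loose. There is an algorithm which, given context-free grammars $G_1,G_2$ with $L(G_2)\subseteq L$, decides whether $L(G_1)\subseteq L(G_2)$.*

Proof. Put $K^i=L(G_i)$, and declare a nonterminal wide if its language is unbounded. This is effective by (A), and all cores are then bounded context-free languages. Run the procedure for $K^1$ and $K^2$, and in parallel search for a word in $K^1-L$. If such a word is found, answer no. If there is none, both procedures halt by 3.3 and 4.1(i). So assume that they have halted.

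By (A), we can compute a bounded regular language $B$, closed under factors, which contains all cores of both grammars and all words shorter than $2k$. Every derivative of a core lies in $B$. Hence (3) gives, for every route,
$$K^i_w-B=|\mathcal S^i_n|-B\qquad(i=1,2). \tag{4}$$
The language
$$H=\{urv;\ r\in B,\ |u|,|v|\le k\}-B$$
is bounded and regular. The triples $(Q_n,\mathcal S^1_n,\mathcal S^2_n)$ attained by routes form a finite set, which can be computed. We claim that $K^1\subseteq K^2$ if and only if

(a) $K^1\cap B\subseteq K^2$, and

(b) $|\mathcal S^1|\cap H\subseteq|\mathcal S^2|$ for every attained triple $(Q,\mathcal S^1,\mathcal S^2)$.

These finitely many inclusions are decidable by (A), so the claim proves the theorem.

Necessity follows from (4). For sufficiency, by (a) we need only consider $t\in K^1-B$. Strip contexts from $t$ along a route. As long as the remainder is outside $B$, it has length at least $2k$, so 2.3(ii) provides a further step. The remainders get shorter and therefore reach $B$.

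Let $r$ be the last remainder outside $B$, and let $t=w(r)$, where $w$ is the composition of the first $n$ steps. Then $r\in H$, and $r\in|\mathcal S^1_n|$ by (4). By (b) and (3), $r\in K^2_w$. Thus $t\in K^2$. □

The same procedure tells us when the algorithm of [5] infers all context-free sublanguages. A triple $(p,r,q)$ of words with $p,q\ne\lambda$ is *degenerate* if $p^ir=rq^j$ for some $i,j\ge1$. This is equivalent to $rq^\omega=p^\omega$, and it is unaffected by replacing $p,q$ by positive powers.

We say that $L$ contains a *wedge* if, for some nondegenerate $(p,r,q)$ and some $\alpha,\gamma$, it contains $\alpha p^nrq^m\gamma$ for all $n\ge m\geq0$, or for all $m\ge n\geq0$. A loose language contains a wedge, since the triples $(t,\beta,x)$ and $(t,\beta,y)$ from (1) cannot both be degenerate.

**4.3. Theorem** *Let $L$ be inferable with a set $C$ of two-sided contexts. Then the following statements are equivalent:*

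(i) *$L$ contains no wedge.*

(ii) *Every context-free sublanguage of $L$ is inferable with $C$.*

Proof. The set $C$ is complete for every sublanguage of $L$, so only $C$-finiteness is in question.

(a) Assume (i), and let $K\subseteq L$ be context-free. Call a nonterminal $Z$ *active* if $Z\to^*pZq$ and $r\in L(Z)$ for some nondegenerate $(p,r,q)$. Declare wide the active nonterminals and those from which an active one is reachable.

We show that $Y=\{p^mrq^m;\ m\ge0\}$ is anchored for any nondegenerate triple. Otherwise, up to mirror image, 3.1 gives a derivative $R$ of $L$ for which the set
$$\{j;\ p^{j+m}rq^m\in R\text{ for all }m\}$$
is infinite. By (B), it contains some $j_0+d\mathbb N$ with $d>0$. Then $p^{j_0}(p^d)^nr(q^d)^m\in R$ for all $n\ge m$, which gives a wedge in $L$. So every wide nonterminal generates an anchored set, and the procedure halts.

Next we show that the other nonterminals generate regular languages. Suppose that $Z$ is not wide and $Z\to^*pZq$ with $p,q\ne\lambda$. Since $Z$ is not active, every word of $L(Z)$ is a prefix of $p^\omega$. By (B), $L(Z)$ is regular. If all such $Z$ are treated as terminals, the remaining nonterminals that are not wide are not self-embedding. They generate regular languages by [4], and substituting the languages $L(Z)$ preserves regularity.

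Thus the finitely many cores are regular, and each has finitely many derivatives. By 2.3, every $w\in[C]$ is the composition of a route. So (3) leaves only finitely many possibilities for $K_w$.

(b) Suppose that $L$ contains a wedge, say with $n\ge m$. Put $h=k|q|+1$ and $t_m=\alpha p^{hm}rq^m\gamma$. Then $K=\{t_m;\ m\ge0\}$ is a linear sublanguage of $L$.

For large $m$, strip contexts of $C$ from $t_m$ until fewer than $k$ symbols of the suffix $q^m\gamma$ remain. This takes at most $|q^m\gamma|$ steps and removes at most $(h-1)m+k|\gamma|$ symbols on the left. Hence at least $m-k|\gamma|$ symbols of $p^{hm}$ survive, and completeness permits every step. For large $m$ the prefix $\alpha$ is removed entirely.

The remainder is therefore $p_1p^jrq_1$, where $|p_1|<|p|$, $|q_1|<k$, and $j$ tends to infinity with $m$. Take the derivative of $K$ by the stripped context and then by $(p_1,rq_1)$. It has the form $K_{(\alpha p^i,\,rq^m\gamma)}$ and contains $p^j$.

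If $K$ were $C$-finite, only finitely many sets would arise in this way, and one of them would contain infinitely many powers of $p$. For some fixed $m$ we would then have $\alpha p^jrq^m\gamma\in K$ for arbitrarily large $j$. Such a word equals $t_{m'}$ with $m'>m$. Cancellation gives $p^{j-hm'}r=rq^{m'-m}$, contrary to nondegeneracy. □

## 5. THE DICHOTOMY

A relation $E\subseteq\Sigma^*\times\mathbb N$ is *rational* if it is accepted by a finite automaton with labels in $(\Sigma\cup\{\lambda\})\times\mathbb N$, the numbers being added along a path. The next lemma is due to Ibarra [12] and Lisovik [14]. We include a proof of the form we need.

**5.1. Lemma** *It is undecidable, given $\Sigma$ and a rational relation $E$, whether $E=\Sigma^*\times\mathbb N$.*

Proof. Halting is undecidable for deterministic two-counter machines started with empty counters [15]. Write a sequence of configurations as a word $s_0a^{i_0}b^{j_0}s_1a^{i_1}b^{j_1}\cdots$, where the $s_h$ are instructions.

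Call the word *well formed* if it begins with the initial configuration, ends with a halting one, and each next instruction is the one prescribed by the preceding instruction and zero tests. This is a regular condition. For two consecutive values $i,i'$ of a counter, the *defect* is $i'-i-\delta$, where $\delta\in\{-1,0,1\}$ is the prescribed change. A well formed word is the halting computation exactly when all its defects vanish.

Construct an automaton with nonnegative weights and the following accepting runs on a word $z$.

- There is always a run of weight $|z|+1$.
- If $z$ is not well formed, there is a run of weight $0$.
- If $z$ is well formed, then for each defect $\Delta$ there is a run of weight $|z|+1+\Delta$. It gives weight $0$ to each symbol of the old block, $2$ to each symbol of the new block and $1$ to all other symbols, and it adds $1-\delta$.

Let $(z,n)\in E$ if $n$ differs from the weight of some accepting run on $z$. This relation is rational: follow a run, and either add a positive amount or omit a positive part of its weight. A pair $(z,n)$ lies outside $E$ exactly when $z$ is the halting computation and $n=|z|+1$. □

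**5.2. Lemma** *If a TD-language $L$ is loose, then it is undecidable whether a linear grammar generates $L$, even for grammars known to generate a subset of $L$.*

Proof. By symmetry assume (1). Apply 3.2 with $R=L_{(\alpha,\gamma)}$, $p=t$ and $Y=\beta\{x,y\}^*$. After renaming the words, we have a derivative $P=L_{(\alpha,\gamma)}$ satisfying (2).

Let $E\subseteq\Sigma^*\times\mathbb N$ be rational. Choose $e\ge1$ with $2^e>|\Sigma|$, and pairwise distinct words $x_0$ and $x_\sigma$ $(\sigma\in\Sigma)$ in $\{x,y\}^e$. Put
$$T=t^e,\qquad \beta'=T\beta x_0,\qquad w_\sigma=(T,x_\sigma),\qquad P'=P-\bigcup_{\sigma\in\Sigma}TV^*x_\sigma.$$
For $z=\sigma_1\cdots\sigma_m$ let $w_z=w_{\sigma_1}\circ\cdots\circ w_{\sigma_m}$.

We have $P_{w_\sigma}=P$, and the words $x_\sigma$ are distinct and of equal length. Hence $(z,r)\mapsto w_z(r)$ is a bijection from $\Sigma^*\times P'$ onto $P$. The words $T^n\beta'$ lie in $P$ by (2). They end with $x_0$, so they lie in $P'$. It follows that
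$$L_E=(L-\alpha V^*\gamma)\ \cup\ \{\alpha w_z(r)\gamma;\ z\in\Sigma^*,\ r\in P'-T^*\beta'\}\ \cup\ \{\alpha w_z(T^n\beta')\gamma;\ (z,n)\in E\}$$
is a subset of $L$, and equals $L$ if and only if $E=\Sigma^*\times\mathbb N$.

Linear languages are effectively closed under derivatives and intersection with regular sets, so we can construct linear grammars for the first two parts. For the third, use the states of the automaton for $E$ as nonterminals. A transition from $A$ to $A'$ labelled $(\sigma,j)$ gives the rule $A\to T^{j+1}A'x_\sigma$, and one labelled $(\lambda,j)$ gives $A\to T^jA'$. Add $A\to\beta'$ for final $A$ and $S\to\alpha A\gamma$ for initial $A$. The assertion now follows from 5.1. □

We can now prove the main theorem.

**5.3. Theorem** *For any TD-language $L$ the following statements are equivalent:*

(i) *$L$ is not loose.*

(ii) *The inclusion $L(G_1)\subseteq L(G_2)$ is decidable for context-free grammars $G_1,G_2$ with $L(G_2)\subseteq L$.*

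(iii) *It is decidable whether a context-free grammar generates $L$.*

(iv) *The function $d_L$ is bounded by a recursive function.*

(v) *It is decidable whether a linear grammar generates $L$.*

Proof. By 4.2, (i) implies (ii). Given (ii), first test $L(G)\subseteq L$ and, if this holds, test $L\subseteq L(G)$. This gives (iii).

Given (iii), list the grammars of size at most $n$ up to renaming of nonterminals. For each one that does not generate $L$, find a shortest word on which it differs from $L$. This computes $d_L(n)$ and gives (iv). The same argument is used for classes of languages in [3].

Given (iv), equality with $L$ is decided by comparing fragments, so (v) holds. By 5.2, (v) implies (i). □

For even linear languages the classification is effective.

**5.4. Theorem** *It is decidable whether the language of a given even linear grammar is loose.*

Proof. By symmetry it suffices to decide (1). Here let $\mathcal Q$ be the set of derivatives of $L$ by contexts with components of equal length. This finite set and the action of $V\times V$ on it can be computed, by determinizing the grammar as an automaton over $V\times V$ (cf. [1]). We first show that (1) is equivalent to the following condition.

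(∗) There are $P\in\mathcal Q$ and words $t,\beta$ such that $P_{(t,x)}=P$ for at least two words $x$ of length $|t|$, and $t^j\beta\in P$ for infinitely many $j$.

If (∗) holds with the two words $x,y$, then 3.2 applied to $Y=\beta\{x,y\}^*$ gives (1).

Conversely, assume (1). Consider the automaton whose states are the pairs $(Q,\xi)$, where $Q\in\mathcal Q$ and $\xi$ is one of the finitely many infinite suffixes of $\alpha t^\omega$. It starts in $(L,\alpha t^\omega)$ and reads from right to left. On a symbol $a$ it passes from $(Q,b\xi)$, $b\in V$, to $(Q_{(b,a)},\xi)$. A state $(Q,\xi)$ is final if $Q$ contains infinitely many prefixes of $\xi$.

This automaton accepts all of $\beta\{x,y\}^*\gamma$. By (A), some state $(P,\xi)$ on an accepting path has cycles reading two distinct words of the same length. Then $\xi=t_1^\omega$, where $t_1$ has that length. Since a final state is reachable, there is $\beta_0$ with $\pi\beta_0\in P$ for infinitely many prefixes $\pi$ of $\xi$. Infinitely many of them have the form $t_1^js$ with the same $s$. So (∗) holds with $t_1$ and $s\beta_0$.

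To decide (∗), define the *type* of a word $s$ to consist of:

(a) the set of $Q\in\mathcal Q$ containing $s$;

(b) the mapping $Q\mapsto Q_{(s,s)}$ on $\mathcal Q$;

(c) for all $Q,Q'\in\mathcal Q$, the number of words $x$ with $|x|=|s|$ and $Q_{(s,x)}=Q'$, counted as $0$, $1$ or "at least $2$".

There are finitely many types, and a finite automaton stripping one symbol from each end of $s$ can compute the type. This is clear for (a). The matrices in (c) are multiplicative in $s$. For (b), write $s=ucv$ with $|u|=|v|$ and $|c|\le1$, and use $(s,s)=(u,v)\circ(c,c)\circ(v,u)$. Hence we can list the types that occur.

In (∗), write $t=s_1s_2$ with $|\beta|=|t^es_1|$ for some $e\geq0$. A suitable $\beta$ exists exactly when, for some such factorization and some $e$, there is a derivative $P'=P_{(t^es_1,\beta)}$, with $|\beta|=|t^es_1|$, which contains $s_2t^n$ for infinitely many $n$.

The matrices (c) of $s_1,s_2$ determine the possible $P'$ and the existence of the two words $x$. The data (a) and (b) determine the ultimately periodic set of those $n$, since
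$$s_2t=(s_2,s_2)(s_1),\qquad s_2t^{n+2}=\big((s_2,s_2)\circ(s_1,s_1)\big)(s_2t^n).$$
So (∗) is decided by inspecting all pairs of types that occur. □

**5.5. Examples** (a) By (A), a regular language is loose exactly when it is unbounded. Thus 5.3 contains Hopcroft's theorem on regular languages [9].

(b) The even linear language $\{a^n\#z;\ z\in\{b,c\}^*,\ |z|\le n\}$ is loose. By pumping, its regular subsets involve only finitely many words $z$, so they are bounded. Its undecidability is therefore not covered by the condition of [11].

(c) A language with no infinite regular subset contains no wedge, and so it is not loose. This applies to the TD-languages $\{u\#v;\ |u|=|v|\}$ and $\{u\#h(u)^R\}$, where $h$ is a nonerasing morphism, $R$ denotes mirror image and $\#$ is a new symbol.

(d) The language of palindromes contains no wedge. Suppose that $\alpha p^nrq^m\gamma$ is a palindrome for all $n\ge m$. For fixed $m$ and large $n$, the factor $p^n$ overlaps its reflection in at least $|p|$ symbols. So the word has period $|p|$ apart from $|\alpha|$ symbols at each end. Letting $m$ grow gives $rq^\omega=p^\omega$. Thus 4.3 contains the fact, known from [10], that context-free sets of palindromes are even linear.

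(e) The even linear language $\{za^i\#b^jz^R;\ z\in\{c,d\}^*,\ i,j\ge0\}$ is unbounded and contains a wedge, but it is not loose. Indeed, in (1) or its mirror image, $x$ and $y$ can be inserted at the same place with no other change. They must both be powers of $a$ or both powers of $b$, so they are equal. Hence 4.3 and 5.3 draw different boundaries.

(f) Two-sidedness cannot be omitted from 5.3. Let
$$L=\{z\#c^n;\ z\in\{a,b\}^*\text{ contains exactly }n\text{ symbols }b\}.$$
This language is inferable with $C=\{(a,\lambda),(b,c)\}$. It is not loose, by the argument in (e).

Given a two-counter machine, encode each configuration by three blocks of the form $a^ib$, one for the instruction and one for each counter. The words of $L$ in which $z$ is not the halting computation form an effectively context-free language. Indeed, being well formed is a regular condition. A nonzero defect is a comparison between the first and the last of four consecutive blocks, and one nonterminal can generate these four blocks while $c^4$ is produced on the right. So it is undecidable whether a context-free grammar generates $L$.
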